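# On hyperexponential convergence of the first state in a chain of integrators with unmatched perturbations: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the continuous-time theorem of Labbadi and Efimov on a perturbed chain of $n$ integrators, controlled by a recursive feedback whose gains are powers of $1+t$. For bounded perturbations, the closed loop is uniformly hyperexponentially stable in $x_1$, and $x_2$ is bounded. If the perturbation in the $i$th equation has $n-i$ bounded continuous derivatives, then for each fixed initial time the closed loop is input-to-state stable with respect to the perturbations and these derivatives. Neither this property nor the bound on $x_2$ can be uniform in the initial time. Both parts follow from one weighted estimate, applied first to the system and then to its time derivatives. The tuning gains only need to be positive.

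*Keywords:* Chain of integrators, Unmatched perturbations, Hyperexponential convergence, Input-to-state stability

## 1. Introduction

A linear feedback with unbounded gains can reject a bounded perturbation without knowing its size. Three questions are usually asked about such a feedback:

- (i) **Convergence rate:** how fast does the influence of the initial state disappear?
- (ii) **Unmatched perturbations:** what is preserved when perturbations act outside the control channel?
- (iii) **Boundedness:** does the whole state admit an input-to-state stability (ISS) estimate, although the gains grow?

Gains that escape in finite time give prescribed-time convergence under matched perturbations [1, 2]. Gains that grow on the whole half-line give hyperexponential convergence, that is, decay faster than any exponential. This was studied in [3] without perturbations and in [4] with matched ones.

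Labbadi and Efimov treated unmatched perturbations for the double integrator in [5] and for an arbitrary order $n$ in [6]. Their main result, [6, Theorem 1], assumes that each tuning gain is sufficiently larger than the previous one. It asserts uniform hyperexponential convergence of $x_1$, boundedness of $x_2$ and, for smooth perturbations, ISS.

The argument in [6], the only one known to us for general $n$, introduces a new time variable for each auxiliary variable. It then expands the perturbation terms and bounds them with an integral inequality from [5]. Two of its steps need repair. It passes through boundedness of all auxiliary variables, which fails for $n=4$ (Section 5.3). It also derives the ISS part from a limiting argument that presupposes bounded states.

This note gives a complete proof with no change of time, no integral inequality and no condition relating the gains. Each coordinate is measured against a suitable power of $1+t$, and a scalar comparison gives one estimate for the closed loop. The time derivatives of a solution satisfy the same equation, up to a matched term that this estimate tolerates. Reapplying the estimate gives ISS.

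As in the estimates of [6], which start at $t=0$, ISS refers to a fixed initial time. Remark 1 shows that the version uniform in the initial time is false for every choice of gains. The estimate for $x_1$ is uniform. The discrete-time results of [6] are not considered.

The controller and its cascade form are due to [5, 6]. Weighting coordinates by powers of a gain is standard in high-gain and prescribed-time control [1, 2, 7]. Scalar comparison is classical [8], and it has been applied to cascades with growing gains in [9, 10]. Differentiating an equation to reuse an a priori bound is the usual device of regularity theory. The contribution here is a choice of weights for which these tools suffice.

## Notation

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the essential supremum over $t\ge0$, and $b_1,\dots,b_n$ is the standard basis of $\mathbb R^n$.
- $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions [8].
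- $t_0\ge0$ is the initial time, $x_0=x(t_0)$, $\tau=t-t_0$, and $\psi(t)=1+t$.
- $C$ denotes positive constants that depend only on the design parameters $n,m,\lambda_1,\dots,\lambda_n$. Constants denoted by $C_0$ may also depend on $t_0$. Both may change from line to line.

## 2. Preliminaries

### 2.1. Uniform hyperexponential stability

**Definition 1** ([4, 6]). A system with state $x$ and input $d$ is *uniformly hyperexponentially stable in $x_1$* if there are $\kappa_0\ge0$, $\rho,\kappa\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that
$$|x_1(t)|\le e^{-(\kappa(\tau)+\kappa_0)\tau}\rho(\|x_0\|)+\beta(\|d\|_\infty,\tau)$$
for all $t\ge t_0\ge0$, all $x_0$ and all essentially bounded $d$.

The system is *ISS from $t_0$* if $\|x(t)\|\le\beta(\|x_0\|,\tau)+\gamma(D)$ for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$. Here $D$ is the supremum norm of the input, which may include derivatives of $d$. The property is *uniform* if $\beta$ and $\gamma$ do not depend on $t_0$.

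### 2.2. Auxiliary property

**Lemma 1.** *Let $a$ be continuous, and let $\sigma,v$ be locally absolutely continuous on an interval starting at $t_0$. If $|\sigma(t_0)|\le v(t_0)$ and $|\dot\sigma+a\sigma|\le\dot v+av$ almost everywhere, then $|\sigma|\le v$.*

*Proof.* Both functions $(v\pm\sigma)\exp\int_{t_0}^ta$ are nondecreasing and initially nonnegative. ∎

## 3. Problem statement

For $n\ge2$, consider
$$\dot x_i=x_{i+1}+d_i,\qquad i=1,\dots,n,\qquad x_{n+1}:=u,\tag{1}$$
with state $x=(x_1,\dots,x_n)^\top$, control $u$ and perturbation $d=(d_1,\dots,d_n)^\top$. The two parts of the theorem use the following hypotheses from [6].

**Assumption 1.** The perturbation $d$ is measurable and essentially bounded.

**Assumption 2.** For $j<n$, the component $d_j$ is $n-j$ times continuously differentiable, and
$$D:=\sum_{j=1}^n\sum_{k=0}^{n-j}\|d_j^{(k)}\|_\infty<\infty.$$

The aim is to estimate the solutions of (1) under the feedback of [6], which is recalled next.

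## 4. Control in continuous time

Fix $m\ge n$ and $\lambda_1,\dots,\lambda_n>0$, and put
$$p_i=i\ \ (i<n),\qquad p_n=m,\qquad a_i=\lambda_i\psi^{p_i},\qquad\lambda=\min_i\lambda_i.$$
The auxiliary variables are
$$\sigma_1=x_1,\qquad\sigma_{i+1}=\omega_i+a_i\sigma_i,\tag{2}$$
where $\omega_i$ is the derivative of $\sigma_i$ along (1) with $d=0$. In particular, $\omega_n=u+\Omega(t,x)$ for some $\Omega$ linear in $x$. The control is
$$u=-\Omega(t,x)-a_n\sigma_n.\tag{3}$$
If (2) is extended to $i=n$, then (3) says exactly that $\sigma_{n+1}=0$.

**Theorem 1.** *Consider (1)–(3) with $n\ge2$, $m\ge n$ and arbitrary positive gains. The following estimates hold for all $t\ge t_0\ge0$ and $x_0\in\mathbb R^n$.*

*(a) Under Assumption 1,*
$$|x_1(t)|\le C\Big(e^{-\lambda\tau(\tau+2)/4}\|x_0\|+\frac{\|d\|_\infty}{\psi(t)}\Big),\tag{4}$$
$$|x_2(t)|\le C\Big(\psi(t_0)\,e^{-\lambda\tau^2/4}\|x_0\|+\|d\|_\infty\Big).\tag{5}$$

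*(b) Under Assumptions 1 and 2, with $\delta_i=\sum_{j<i}d_j^{(i-1-j)}$ and $\delta=(\delta_1,\dots,\delta_n)^\top$,*
$$\|x(t)\|+|u(t)|\le C_0\big(e^{-\lambda\tau^2/4}\|x_0\|+D\big),\tag{6}$$
$$\|x(t)+\delta(t)\|\le C_0\Big(e^{-\lambda\tau^2/4}\|x_0\|+\frac{D}{\psi(t)}\Big).\tag{7}$$

**Corollary 1.** *Under Assumption 1, replace $\psi$ by $\min\{\psi,\Psi\}$ in the coefficients of the control (3). For all sufficiently large $\Psi$, the closed loop is uniformly ISS with respect to $d$. Given $\epsilon,\Delta>0$, a sufficiently large $\Psi$ also ensures $|x_1(t)|\le\epsilon$ for all $\|d\|_\infty\le\Delta$, after a time depending only on $x_0,\epsilon,\Delta$ and $\Psi$.*

These statements contain Theorem 1 and Corollary 1 of [6]:

- Since $\psi(t)\ge1+\tau$, estimate (4) is Definition 1 with $\kappa(s)=\lambda s/4$, $\kappa_0=\lambda/2$, $\rho(s)=Cs$ and $\beta(s,\tau)=Cs/(1+\tau)$. By (5), $x_2$ is bounded.
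- Estimate (6) is ISS from $t_0$ with respect to the perturbation and its derivatives. It also bounds the control.
- Estimate (7) gives, with a rate, the limits $x_i+\delta_i\to0$ asserted in [6].

*Proof of Theorem 1.* Define the weights
$$w_i=\psi^{q_i},\qquad q_i=p_1+\dots+p_{i-1},\qquad i=1,\dots,n+1.$$
Thus $w_1=1$, $w_2=\psi$ and $w_{i+1}=\psi^{p_i}w_i$. Put also
$$E(t)=\exp\Big(-\frac\lambda2\int_{t_0}^t\psi\Big)=e^{-\lambda\psi(t_0)\tau/2-\lambda\tau^2/4}.$$
Since $\psi(t)\le\psi(t_0)(1+\tau)$ and $(1+\tau)^{q_i}e^{-\lambda\tau/2}\le C$, we have
$$w_i(t)E(t)\le Cw_i(t_0)\,e^{-\lambda\tau^2/4}.\tag{8}$$

**Step 1: the cascade.** By (2), $\sigma_i=\sum_{j\le i}s_{ij}(t)x_j$ for $i\le n+1$, where
$$s_{ii}=1,\qquad s_{i+1,j}=\dot s_{ij}+a_is_{ij}+s_{i,j-1}\quad(1\le j\le i),\qquad s_{i0}=0.$$
By induction on $i$, each $s_{ij}$ is a linear combination of powers of $\psi$ with exponents at most $q_i-q_j$. For the last term of the recursion, this uses $q_i-q_{j-1}\le q_{i+1}-q_j$, which is the inequality $p_{j-1}\le p_i$. Differentiation lowers the exponents, so
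$$|s_{ij}^{(r)}|\le C\,w_i/w_j,\qquad 0\le r\le n.\tag{9}$$
The control is $u=-\sum_{j\le n}s_{n+1,j}x_j$. Hence the closed loop is $\dot x=A(t)x+d$, and only the last row of $A$ depends on time.

Now let $y$ solve $\dot y=Ay+f$ for an arbitrary locally bounded measurable input $f$. Write $y_{n+1}$ for the corresponding control, and form $\sigma_i$ from $y$. By (2),
$$\dot\sigma_i+a_i\sigma_i=\sigma_{i+1}+\sum_{j\le i}s_{ij}f_j\quad(i\le n),\qquad\sigma_{n+1}=0.\tag{10}$$

**Step 2: the weighted estimate.** Let $\mu\ge0$ be continuously differentiable, and suppose that
$$\dot\mu\ge-\tfrac\lambda2\psi\mu,\qquad\|y(t_0)\|\le\mu(t_0),\qquad|f_i|\le\mu w_{i+1}\quad(i\le n).$$
We claim that
$$|y_i|\le C\mu w_i,\qquad i=1,\dots,n+1.\tag{11}$$

By (9), $|\sigma_i(t_0)|\le C\mu(t_0)w_i(t_0)$, and for $j\le i$,
$$|s_{ij}f_j|\le C\mu w_i\psi^{p_j}\le C\mu w_{i+1}.$$
Suppose that $|\sigma_{i+1}|\le C\mu w_{i+1}$, which is true for $i=n$. Then (10) gives
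$$|\dot\sigma_i+a_i\sigma_i|\le Ca_i\mu w_i.$$
Let $v=B\mu w_i$ with a constant $B>0$. Since $w_i$ is nondecreasing and $a_i\ge\lambda\psi$, we have $\dot v+a_iv\ge a_iv/2$. For $B$ large enough, depending only on the design parameters, Lemma 1 gives $|\sigma_i|\le v$.

Downward induction therefore yields $|\sigma_i|\le C\mu w_i$ for every $i$. Now (11) follows by upward induction from (9) and $y_i=\sigma_i-\sum_{j<i}s_{ij}y_j$.

We use (11) in the following form. For every $j\in\{1,\dots,n\}$ and every constant $F\ge0$,
$$|f_i|\le F\,\frac{w_{i+1}}{w_{j+1}}\ \ (i\le n)\quad\Longrightarrow\quad|y_i|\le Cw_i\Big(E\,\|y(t_0)\|+\frac F{w_{j+1}}\Big)\ \ (i\le n+1).\tag{12}$$
To obtain it, put $q=q_{j+1}$ and $c=2q/\lambda$, and take
$$\mu=E\,\|y(t_0)\|+F\Big(\frac{1+c}{\psi+c}\Big)^{q}.$$
The second summand lies between $F/w_{j+1}$ and $(1+c)^qF/w_{j+1}$. Its derivative equals $-q/(\psi+c)$ times itself, and $q/(\psi+c)\le\lambda/2$. So $\mu$ satisfies the hypotheses of (11).

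**Step 3: bounded perturbations.** Since $w_{i+1}\ge w_2$, we may apply (12) with $f=d$, $j=1$ and $F=\|d\|_\infty$. The case $i=1$ is (4). The case $i=2$, together with (8), is (5).

**Step 4: smooth perturbations.** By linearity, $x$ and $u$ are sums of the free response and of the responses to the $n$ inputs $d_jb_j$ from the zero initial state. The free response satisfies (6) and (7) with $d=0$, by (12) with $F=0$ and by (8).

It remains to fix $j$ and consider
$$\dot z=Az+d_jb_j,\qquad z(t_0)=0.$$
If $j<n$, then $z$ is $n-j+1$ times continuously differentiable. We show by induction on $k$ that
$$|z_i^{(k)}|\le C_0D\,\frac{w_i}{w_{j+1}},\qquad i\le n,\quad0\le k\le n-j.\tag{13}$$
By the Leibniz rule, $y=z^{(k)}$ solves $\dot y=Ay+f$ with
$$f=d_j^{(k)}b_j-b_n\sum_{l<k}\binom kl\sum_{i\le n}s_{n+1,i}^{(k-l)}\,z_i^{(l)}.$$
By (9) and the induction hypothesis, each product in the double sum is at most
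$$C_0\,\frac{w_{n+1}}{w_i}\cdot D\,\frac{w_i}{w_{j+1}}=C_0D\,\frac{w_{n+1}}{w_{j+1}}$$
in absolute value. Thus $f$ satisfies the hypothesis of (12) with $F=C_0D$.

Moreover, $\|y(t_0)\|\le C_0D$. This is trivial for $k=0$, and for $k\ge1$ it follows by evaluating the equation for $z^{(k-1)}$ at $t_0$. Since $E\le C_0/w_{j+1}$ by (8), estimate (12) proves (13). For $k=0$, it also proves (13) for the control, $i=n+1$.

Only the $j$th equation of the chain is perturbed. For $i\le j+1$, (13) with $k=0$ gives $|z_i|\le C_0D$. For $j+1<i\le n+1$, we have
$$z_i=z_{j+1}^{(i-j-1)},$$
and (13) gives the same bound. Summing the responses proves (6).

Finally, (1) gives $x_i+\delta_i=x_1^{(i-1)}$ for $i\le n$. The contribution $z_1^{(i-1)}$ equals $z_i$ if $i\le j$, and it equals $z_j^{(i-j)}$ if $i>j$. In both cases, (13) bounds it by $C_0Dw_j/w_{j+1}\le C_0D/\psi$. This proves (7). ∎

*Proof of Corollary 1.* Let $t_*=\Psi-1$ and $t_1=\max\{t_0,t_*\}$. The interval $[t_0,t_1]$ has length at most $t_*$, and the coefficients are bounded on it. Hence $\|x(t)\|\le C_\Psi(\|x_0\|+\|d\|_\infty)$ there, with $C_\Psi$ independent of $t_0$.

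For $t\ge t_1$, freeze $a_i$, $w_i$, $s_{ij}$ and $\dot s_{ij}$ at $t_*$. Then (10) holds with $f=d$ and with the additional term $-\sum_j\dot s_{ij}x_j$ on its right side. For $T>t_1$, put
$$\mu(t)=e^{-\lambda(t-t_1)/2}\|x(t_1)\|+\frac{\|d\|_\infty}\Psi,\qquad G=\max_{t_1\le t\le T}\ \max_{j\le n}\frac{|x_j(t)|}{\mu(t)w_j}.$$
We may assume $\mu>0$, since otherwise $x=0$ for $t\ge t_1$.

By (9), the additional term is at most $C(G/\Psi)\mu w_{i+1}$ in absolute value. The proof of (11) applies with $\psi\equiv\Psi$ and with $(1+G/\Psi)\mu$ in place of $\mu$. It gives $G\le C_1(1+G/\Psi)$, where $C_1$ does not depend on $T$, $t_0$ or $\Psi$.

If $\Psi\ge2C_1$, then $G\le2C_1$. Thus $|x_i|\le2C_1\mu w_i$ for all $t\ge t_1$, which together with the bound on $[t_0,t_1]$ is uniform ISS. If also $\Psi\ge4C_1\Delta/\epsilon$, then
$$|x_1(t)|\le2C_1e^{-\lambda(t-t_1)/2}\|x(t_1)\|+\epsilon/2,$$
and the last assertion follows. ∎

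**Remark 1.** The dependence on $t_0$ in (5) and (6) cannot be removed, whatever the gains. Take $d=0$ and $x_0=b_1$, and suppose that $|x_2(t)|\le M$ for all $t\ge t_0\ge0$. Then $x_1\ge1/2$ at $\tau=1/(2M)$. But at that time (12) gives $|x_1|\le Ce^{-\lambda\psi(t_0)/(4M)}$, which tends to zero as $t_0\to\infty$. This contradiction is an instance of the peaking phenomenon [11]. △

**Remark 2.** Suppose that $\lambda_1<\lambda_i$ for $i\ge2$, as in [6]. Then the exponential in (4) can be replaced by $e^{-\lambda_1\tau(\tau+2)/2}$, the rate that appears there. By linearity, it suffices to treat $d=0$.

Choose $\lambda_1<\lambda'<\min_{i\ge2}\lambda_i$ and $\mu=\|x_0\|\exp(-\lambda'\int_{t_0}^t\psi)$. For $i\ge2$, the function $v$ of Step 2 satisfies $\dot v+a_iv\ge(1-\lambda'/\lambda_i)a_iv$. The downward induction therefore still gives $|\sigma_2|\le C\psi\mu$. Integrating $\dot x_1+\lambda_1\psi x_1=\sigma_2$ yields
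$$|x_1(t)|\le\Big(1+\frac C{\lambda'-\lambda_1}\Big)\|x_0\|\exp\Big(-\lambda_1\int_{t_0}^t\psi\Big),$$
and $\int_{t_0}^t\psi\ge\tau(\tau+2)/2$. △

## 5. Special cases

### 5.1. Second-order system

For $n=2$, the control is
$$u=-\lambda_1(x_1+\psi x_2)-\lambda_2\psi^m(x_2+\lambda_1\psi x_1).$$
Estimates (4) and (5) give ISS from each $t_0$ with no smoothness assumption. If $d_1$ has a bounded continuous derivative, then $x_2+d_1=O(1/t)$ and $u$ is bounded. The condition $\lambda_2>\frac32\lambda_1$ of [6, Corollary 2] is not needed.

### 5.2. Third-order system

For $n=3$,
$$\sigma_3=x_3+(\lambda_1\psi+\lambda_2\psi^2)x_2+\lambda_1(1+\lambda_2\psi^3)x_1,$$
and the state weights are $1,\psi,\psi^3$. Under Assumption 2, both $x_2+d_1$ and $x_3+d_2+\dot d_1$ are $O(1/t)$. The conditions $\lambda_2>\frac32\lambda_1$ and $\lambda_3>\frac53\lambda_2$ of [6, Theorem 2] are not needed.

### 5.3. Fourth-order system

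The coefficient $s_{n1}$ of $d_1$ in $\dot\sigma_n$ has degree $n(n-1)/2$ in $\psi$. The general argument in [6] takes this degree to be $n-1$. For $n=m=4$ and $d\equiv b_1$, equation (10) reads
$$\dot\sigma_4=-\lambda_4\psi^4\sigma_4+\lambda_1\lambda_2\lambda_3\psi^6+O(\psi^3).$$
Variation of constants and l'Hôpital's rule give $\sigma_4/\psi^2\to\lambda_1\lambda_2\lambda_3/\lambda_4$. So $\sigma_4$ is unbounded, although $x$ is bounded by (6). This is why Step 2 compares $\sigma_i$ with $\mu w_i$, which is allowed to grow.

## 6. Conclusions

The continuous-time theorem of Labbadi and Efimov follows from the single estimate (12), for all positive tuning gains. Applied to the closed loop with bounded perturbations, it gives uniform hyperexponential stability in $x_1$ and a bound on $x_2$. Applied to the differentiated closed loop under Assumption 2, it gives ISS from each initial time, a bounded control and the asymptotic behavior of every state. Peaking rules out ISS uniform in the initial time for the growing gains. Saturating them at a sufficiently high level restores it.

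## References

[1] Y. Song, Y. Wang, J. Holloway, M. Krstic, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, Automatica 83 (2017) 243–251.

[2] Y. Chitour, R. Ushirobira, H. Bouhemou, Stabilization for a perturbed chain of integrators in prescribed time, SIAM Journal on Control and Optimization 58 (2) (2020) 1022–1048.

[3] X. Chu, B. Zhou, H. Li, On hyper-exponential stability and stabilization of linear systems by bounded linear time-varying controllers, Journal of the Franklin Institute 359 (2) (2022) 1194–1214.

[4] J. Wang, K. Zimenko, D. Efimov, A. Polyakov, On hyperexponential stabilization of a chain of integrators in continuous and discrete time, Automatica 166 (2024) 111723.

[5] M. Labbadi, D. Efimov, Hyperexponential stabilization of double integrator with unmatched perturbations, IEEE Control Systems Letters 8 (2024) 2685–2690.

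[6] M. Labbadi, D. Efimov, On hyperexponential stabilization of a chain of integrators in continuous and discrete time subject to unmatched perturbations, arXiv:2511.12567 (2025).

[7] L. Praly, Generalized weighted homogeneity and state dependent time scale for linear controllable systems, in: 36th IEEE Conference on Decision and Control, Vol. 5, 1997, pp. 4342–4347.

[8] H. K. Khalil, Nonlinear Systems, 3rd Edition, Prentice Hall, 2002.

[9] P. Krishnamurthy, F. Khorrami, A. Tzes, Prescribed-time stability properties of interconnected systems, arXiv:2405.00224 (2024).

[10] I. Ur Rehman, M. Labbadi, A. Abadi, L. Lew Yan Voon, Robust safety-critical control of integrator chains with mismatched perturbations via linear time-varying feedback, arXiv:2509.26629 (2025).

[11] H. J. Sussmann, P. V. Kokotović, The peaking phenomenon and the global stabilization of nonlinear systems, IEEE Transactions on Automatic Control 36 (4) (1991) 424–440.
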